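# DER Placement for the DistFlow Conic Relaxation: A Driving-Point Test, Asymptotically Sharp Spacing, and Logarithmic Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai's hybrid certificate uses controllable distributed energy resources (DERs) to establish exactness of the DistFlow conic relaxation at a given operating point. We ask which DER placements give exactness for every loading, and how small they can be. We consider radial networks with positive series resistances and reactances and with monotone convex generation costs. Upper voltage limits, current limits, and lower DER limits are assumed not to bind. We first give a necessary and sufficient test in terms of driving-point admittances, with the DERs replaced by passive shunts. We then restrict the squared voltages to a band $[\underline u,\overline u]$ and let the spread $\Delta$ of the impedance angles tend to zero. In a natural weighted distance, the largest DER spacing that guarantees exactness is $(2\arctan(\underline u/\overline u)+o(1))/\Delta$. The matching counterexamples are feasible line feeders whose global optima are subtree voltage stable. Consequently, on a line feeder with $n$ branches of equal impedance magnitude and angles in a fixed nondegenerate interval, $\Theta(\log n)$ DERs are sufficient and, in the worst case, necessary.

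## 1 Introduction

Optimal power flow (OPF) on distribution feeders is commonly solved through the conic relaxation [2, 3] of the DistFlow equations [1]. This relaxation can be inexact even on trees [4]. DERs are installed long before the loading is known, so a planner needs placements under which exactness holds for all loadings.

The known sufficient conditions, surveyed in [5], address this need only in part. Conditions on the pattern of injection bounds [3, 6, 7, 8] hold for every loading and tolerate binding voltage limits. However, they fail on any branch that joins two fixed injections. On a line feeder with $n$ branches, they therefore need at least $\lfloor n/2\rfloor$ controllable buses. The path condition of Gan et al. [9] needs no controllable bus but limits reverse flows, and the conditions of [10] limit voltage angle differences. For uniform resistance-to-reactance ratios, Dvijotham et al. [11] show that a convex relaxation solves the power flow problem without flow restrictions.

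The closest work is that of Dai [12], who treats networks with both controllable and fixed injections. The hybrid certificate [12, Thm. 5.3] applies at a subtree voltage stable KKT point whose passive subtrees pass sign tests on their flows. It suggests placing DERs at both ends of branches with large reverse flow [12, Sec. 5.4]. Two questions determine how far such a design rule can be improved:

- Which placements give exactness with no test on flows or regularity?
- How many DERs must such a placement contain, whatever method certifies it?

We call such placements *safe*. We study them for monotone convex generation costs, when upper voltage limits, current limits, and lower DER limits do not bind. There are three contributions.

1. We characterize the safe placements on every tree by one linear-circuit test per branch (Theorem 3.1).
2. For optimizers in a voltage band, we determine the largest spacing that guarantees safety, including its leading constant as the spread of impedance angles tends to zero (Theorem 4.1). The counterexamples are line feeders that satisfy all hypotheses of [12, Thm. 5.3] except the sign tests.
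3. We derive matching upper and lower bounds on the number of DERs (Corollaries 5.1 and 5.2). The worst case is logarithmic on line feeders with equal impedance magnitudes and linear over all trees.

Section 2 states the model. Sections 3, 4, and 5 treat the three contributions in order, and Section 6 concludes. Two verifications are deferred to the appendix.

## 2 Problem Formulation

### 2.1 Notation and Tree Orientation

We write $\mathbf j=\sqrt{-1}$ and $\langle a,b\rangle=\operatorname{Re}(\bar ab)$. The closed first quadrant of $\mathbb C$ is $\mathcal Q$, and $a\le b$ means $b-a\in\mathcal Q$.

The network is a tree with slack bus $0$ and other buses $\mathcal N=\{1,\dots,n\}$. Branch $j$ joins the parent $\pi(j)$ to bus $j$. A *line feeder* has $\pi(j)=j-1$. The impedance $z_j=r_j+\mathbf jx_j$ satisfies $r_j,x_j>0$. We call $|z_j|$ the *length* of the branch and $\phi_j=\arg z_j$ its *angle*.

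Let $Z_j$ and $d_j$ be the sums of $z_k$ and of $|z_k|$ along the path from $0$ to $j$, with $Z_0=d_0=0$. The *weight* of bus $j$ is
$$w_j:=\frac{|z_j|}{d_j+d_{\pi(j)}}\in(0,1].$$
A *run* is a sequence of non-slack buses, each the parent of the next. Its branches are those entering its buses, and its weight is the sum of their weights.

### 2.2 DistFlow Equations

A *state* $\chi=(S,u,\ell,s)$ consists of receiving-end powers, squared voltages (including $u_0$), squared currents, and injections $s_k=p_k+\mathbf jq_k$. With $S_0:=0$, it satisfies
$$s_i=\sum_{k:\pi(k)=i}(S_k+z_k\ell_k)-S_i,\qquad u_{\pi(j)}=u_j+2\langle z_j,S_j\rangle+|z_j|^2\ell_j. \tag{1}$$
The *gap* of branch $j$ can be evaluated at either end:
$$u_j\ell_j-|S_j|^2=u_{\pi(j)}\ell_j-|S_j+z_j\ell_j|^2. \tag{2}$$
The states with nonnegative $u$, $\ell$, and gaps form a closed convex cone $\mathcal K$. A branch is *loose* if its gap is positive. A state in $\mathcal K$ is *exact* if it has no loose branch.

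Phasors $V\in\mathbb C^{n+1}$ define an exact state $\chi(V)$ by $I_j=(V_{\pi(j)}-V_j)/z_j$, $S_j=V_j\bar I_j$, $u_j=|V_j|^2$, and $\ell_j=|I_j|^2$. On a tree, every exact state with positive voltages has this form [3].

On $\mathcal K$ we have $\sum_kp_k=\sum_jr_j\ell_j$ and $\sqrt{u_j}\le\sqrt{u_{\pi(j)}}+|z_j|\sqrt{\ell_j}$. Hence bounds on $u_0$ and on the loss $\sum_jr_j\ell_j$ bound the whole state.

The changes of $(S_j,\ell_j)$ that preserve all voltages are
$$\delta S_j=-z_j\bar\omega,\qquad \delta\ell_j=2\operatorname{Re}\omega,\qquad \delta s=s^\omega:=z_j(\omega\,\mathbf e_{\pi(j)}+\bar\omega\,\mathbf e_j),\qquad\omega\in\mathbb C, \tag{3}$$
where $\mathbf e_k$ is a unit vector. Real $\omega$ gives the perturbation of [3].

Following [12, Def. 3.3], consider the exact states with positive voltages at which every connected subtree has a nonsingular DistFlow Jacobian, with its root voltage and injections held fixed. The *subtree voltage stability region* $\mathcal R_{\rm svs}$ is the path component of the no-load state in this set, for given $u_0$.

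### 2.3 OPF and Safe Placements

A *placement* is a set $\mathcal D\subseteq\mathcal N$ of controllable buses. We put $\overline{\mathcal D}=\mathcal D\cup\{0\}$ and call the remaining buses *fixed*. An *instance* specifies:

- the slack voltage $u_0>0$ and positive lower limits on the other voltages;
- the injections at the fixed buses;
- capacities $s_k\le s_k^{\max}$ for $k\in\mathcal D$, possibly infinite;
- a convex cost $f((s_k)_{k\in\overline{\mathcal D}})$, strictly increasing in each $p_k$ and nondecreasing in each $q_k$.

The relaxation minimizes $f$ over the states in $\mathcal K$ that meet these constraints. The OPF also requires the state to be exact.

**Definition 2.1 (Safe placement).** A placement is *safe* if every relaxed optimizer of every instance is exact. It is *safe in the band* $[\underline u,\overline u]$ if this holds for every relaxed optimizer with $\underline u\le u_k\le\overline u$ for $k=0,\dots,n$.

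**Remark 2.2 (Other limits).** Suppose upper voltage limits, current limits, or lower DER limits are added. By convexity, a relaxed optimizer at which none of them is active also solves the instance without them. Safety therefore says that only these limits can cause inexactness. Their inactivity plays the role of the tangent condition in [12].

## 3 Safe Placements via Driving-Point Admittances

### 3.1 A Necessary and Sufficient Test

Fix a branch $j$ whose parent $i=\pi(j)$ is a fixed bus. Form a linear circuit as follows. Delete branch $j$, ground the slack bus, and attach to each $k\in\mathcal D\setminus\{j\}$ a shunt with impedance in $\mathcal Q\cup\{\infty\}$. Short and open circuits are allowed.

Let $Y^\uparrow$ be the driving-point admittance at $i$. If $j$ is fixed, let $Y^\downarrow$ be the one at $j$. Every element absorbs power in the pointed cone $\mathcal Q$. Hence the port voltage determines all voltages on its side, and the conjugate of each admittance lies in $\mathcal Q$. In particular, $1+z_jY^\uparrow$ and $1+z_jY^\downarrow$ have real part at least $1$.

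**Theorem 3.1 (Driving-point test).** *A placement $\mathcal D$ is safe if and only if, for every branch $j$ with a fixed parent, the shunts can be chosen so that*
$$\begin{aligned}z_j(1+z_jY^\uparrow)&\in\mathcal Q&&\text{if } j\in\mathcal D,\\ (1+z_jY^\uparrow)(1+z_jY^\downarrow)&\in\mathbb R&&\text{if } j\notin\mathcal D.\end{aligned} \tag{4}$$

*Proof of sufficiency.* Suppose an instance has an inexact relaxed optimizer. Among all its relaxed optimizers $\chi$ and their loose branches $j$, choose a pair with $j$ of least depth. Put $i=\pi(j)$ and $z=z_j$.

If $i\in\overline{\mathcal D}$, lower $\ell_j$ by $\tau$ and $s_i$ by $z\tau$, and raise the squared voltages at $j$ and its descendants by $|z|^2\tau$. For small $\tau>0$ the result is feasible and cheaper. So $i$ is fixed, and (4) gives
$$1+zY^\uparrow=c+\bar zB \tag{5}$$
with the following $c$ and $B$. If $j\in\mathcal D$, then $c=0$ and $B\in\mathcal Q$. Otherwise the real product in (4) is positive, so we can take $c>0$ and $B=c\overline{Y^\downarrow}$.

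Let $V$ solve the circuit with $V_i=1$ and $V_j=\sqrt c$. Let $\delta$ agree with $\chi(V)$ in all voltages and on all branches other than $j$, and put
$$\delta S_j=B,\qquad z\,\delta\ell_j=-\overline{Y^\uparrow}-B.$$
By (5), $|z|^2\delta\ell_j=c-1-2\operatorname{Re}(zY^\uparrow)$ is real, and $c+2\langle z,B\rangle+|z|^2\delta\ell_j=1$. Thus the voltage equation holds on branch $j$.

Define $\delta s$ by (1). It vanishes at the slack bus and at every fixed bus, including $i$. It lies in $-\mathcal Q$ on $\mathcal D$. Moreover, $\delta u\ge0$ and $\delta u_0=0$.

On each branch other than $j$, the state $\chi+\tau\delta$ is a sum of two points of the branch cone. Branch $j$ is loose in $\chi$. Hence $\chi+\tau\delta$ is feasible for small $\tau>0$, and it is again optimal.

Since $V_0=0\ne V_i$, some branch $k$ on the path from $0$ to $i$ has $V_{\pi(k)}=0\ne V_k$. There $\delta$ increases $\ell_k$ and leaves the sending-end voltage and power unchanged. By (2), branch $k$ is loose in $\chi+\tau\delta$. This contradicts the choice of $j$. ∎

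*Proof of necessity.* Let $\mathcal D$ be safe, and fix $j$ with $i=\pi(j)\notin\overline{\mathcal D}$. Write $z=z_j$.

*Step 1: a relaxed state with grounded slack bus.* The set
$$\mathcal K_0=\Big\{\chi\in\mathcal K:u_0=0,\ \sum_kr_k\ell_k=1\Big\}$$
is nonempty, compact, and convex. By (2), $s_0=0$ on it. We claim that some $\chi^\circ\in\mathcal K_0$ and $\omega\in\mathbb C$ satisfy
$$s_k=s^\omega_k\quad(k\text{ fixed}),\qquad s_k\le s^\omega_k\quad(k\in\mathcal D). \tag{6}$$

Suppose not. The injection vectors that satisfy (6) for some $\omega$ form a polyhedral cone. Strict separation gives $\mu\in\mathbb C^n$ with
$$\sum_{k\in\mathcal N}\langle\mu_k,s_k\rangle>0\ \text{ on }\mathcal K_0,\qquad \mu_k\in\mathcal Q\ \ (k\in\mathcal D),\qquad z\bar\mu_i+\bar z\mu_j=0.$$
Add a small positive number to each $\mu_k$ with $k\in\mathcal D$, and solve the last equation again for $\mu_i$. All three properties persist. Put $\mu_0=1$.

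The functional $\sum_{k=0}^n\langle\mu_k,s_k\rangle$ is positive on the nonzero recession directions of $\{\chi\in\mathcal K:u_0=1,\ u\ge1\}$. It therefore attains its minimum on this set. It is also invariant under (3). So we may take a minimizer with $S_j=-u_j/\bar z$, whose gap on branch $j$ is $u_iu_j/|z|^2>0$.

Freeze the injections of this minimizer at the fixed buses, and take the cost $\sum_{k\in\overline{\mathcal D}}\langle\mu_k,s_k\rangle$. This instance has an inexact relaxed optimizer, contrary to safety. The claim follows. Summing real parts in (6) gives $2r_j\operatorname{Re}\omega\ge1$, so $\omega\neq0$.

*Step 2: an exact state.* For $\tau>0$, consider the instance with injection constraints (6), slack voltage $\tau$, lower voltage limits $\tau$, and cost $\sum_{k\in\overline{\mathcal D}}p_k$. This cost is the loss plus a constant. Adding $\tau$ to every squared voltage of $\chi^\circ$ gives a feasible state with loss $1$.

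A relaxed optimizer thus exists, and by safety it has the form $\chi(V^\tau)$. The vectors $V^\tau$ stay bounded as $\tau\to0$. A limit point $V$ has $V_0=0$, and $\chi(V)$ satisfies (6). At a fixed bus other than $i$ and $j$, the injected current of $V^\tau$ vanishes, because the power is zero and the voltage is not. The injected current of $V$ therefore vanishes there too.

*Step 3: the shunts.* At $k\in\mathcal D\setminus\{j\}$, choose a short circuit if $V_k=0$, and the admittance $-\overline{s_k(V)}/|V_k|^2$ otherwise. Then $V$ solves the circuit on both sides of branch $j$. Also $V_i\ne0$, since $s_i(V)=z\omega\ne0$. The balances at $i$ and $j$ read
$$z\omega=|V_i|^2\overline{Y^\uparrow}+\frac{|V_i|^2-V_i\bar V_j}{\bar z},\qquad z\bar\omega=B+\frac{|V_j|^2-V_j\bar V_i}{\bar z}.$$
Here $B\in\mathcal Q$ is the power sent from $j$ to its children plus $s_j^\omega-s_j(V)$. Eliminating $\omega$ gives
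$$|V_i|^2(1+zY^\uparrow)=|V_j|^2+\bar zB.$$
If $j\in\mathcal D$, multiply by $z$ to obtain (4). Otherwise $B=|V_j|^2\overline{Y^\downarrow}$, and multiplying by $1+zY^\downarrow$ gives (4). ∎

### 3.2 Explicit Placements

**Remark 3.2 (Small cases).** For $\mathcal D=\varnothing$ we have $Y^\uparrow=1/Z_{\pi(j)}$ and $Y^\downarrow=0$. The empty placement is thus safe exactly when the angle is constant along every path from the slack bus. On the three-bus line, $\{1\}$ is always safe, and $\{2\}$ is safe exactly when $z_2(1+z_2/z_1)\in\mathcal Q$.

**Corollary 3.3 (Geometric spacing).** *Let all angles lie in $[\phi_-,\phi_+]\subset(0,\pi/2)$, with $\Delta=\phi_+-\phi_->0$. Put*
$$\beta=\tfrac12\min\{\phi_-,\pi/2-\phi_+\},\qquad \Lambda=1+\sin^2\beta/\Delta.$$
*If every fixed non-leaf bus $i$ has an ancestor $a\in\mathcal D$ with $d_i\le\Lambda d_a$, then $\mathcal D$ is safe. In particular, a line feeder has a safe placement of size at most $1+\ln(d_n/d_1)/\ln\Lambda$.*

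*Proof.* Let $\pi(j)=i$, and open all shunts except the one at $a$. Then $Y^\downarrow=0$ and $1/Y^\uparrow=Z^\parallel+Z_i-Z_a$, where $Z^\parallel$ is $Z_a$ in parallel with the shunt. Both cases of (4) hold if $z_jY^\uparrow$ is real.

A resistive shunt preserves $\operatorname{Im}(1/Z^\parallel)$, so it can produce $Z^\parallel=|Z_a|e^{\mathbf j\beta}\sin\beta/\sin(\arg Z_a)$. For this value,
$$\operatorname{Im}(e^{-\mathbf j\phi_j}Z^\parallel)\le-|Z_a|\sin^2\beta.$$
Symmetrically, an inductive shunt can make the left side at least $|Z_a|\sin^2\beta$. On the other hand,
$$|\operatorname{Im}(e^{-\mathbf j\phi_j}(Z_i-Z_a))|\le(d_i-d_a)\sin\Delta\le d_a\cos(\Delta/2)\sin^2\beta\le|Z_a|\sin^2\beta.$$
Some convex combination of the two shunt admittances therefore makes $z_jY^\uparrow$ real.

On a line feeder, select bus $1$. After selecting $a$, select the first bus whose distance exceeds $\Lambda d_a$. ∎

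## 4 Sharp Spacing within a Voltage Band

The instances in the necessity proof may have extreme voltages, and their OPF may be infeasible. We now show that the need for DERs persists for feasible instances in any voltage band.

### 4.1 The Spacing Threshold

For $0<\underline u<\overline u$, put
$$\theta_*:=2\arctan(\underline u/\overline u).$$
Voltage magnitudes within $\pm5\%$ give $\theta_*\approx1.37$.

**Theorem 4.1 (Spacing threshold).** *Fix $\phi\in(0,\pi/2)$, a band $[\underline u,\overline u]$, and $\eta\in(0,\theta_*)$. There is $\Delta_0>0$, depending only on these data, such that the following holds for $0<\Delta\le\Delta_0$ and $\mathcal A=[\phi-\Delta/2,\phi+\Delta/2]$.*

*(i) On every tree with angles in $\mathcal A$, a placement is safe in the band if each run avoiding it has weight at most $(\theta_*-\eta)/\Delta$.*

*(ii) On a line feeder with arbitrary lengths, take a run of weight at least $(\theta_*+\eta)/\Delta$. Its branches can be given angles in $\mathcal A$ so that no placement avoiding the run is safe in the band, whatever angles in $\mathcal A$ the other branches have. Each such placement has an instance with linear cost in which:*

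- *the relaxed optimizer is unique and inexact;*
- *the OPF attains a strictly larger minimum, and its optimizers lie in $\mathcal R_{\rm svs}$;*
- *the optimizers of both problems satisfy $\underline u<u_k<\overline u$ and $|S_k|<2\Delta^{1/3}u_k/d_k$ for all $k\in\mathcal N$.*

Since $d_k\ge|Z_k|$, each flow in these examples is a small fraction of the local short-circuit power $u_k/|Z_k|$.

### 4.2 Multipliers along a Path

As in [13] and [12], we detect loose branches through vanishing multipliers. The following form needs no constraint qualification. Write $y_k=S_k/u_k$.

**Lemma 4.2 (Path multipliers).** *Let a relaxed optimizer have a loose branch, and label its root path $0,1,\dots,m$. There are $\mu_k\in\mathbb C$ and $\gamma_k,\lambda_k\ge0$, with $\gamma_{m+1}=0$, such that for $1\le k\le m$*
$$\mu_k-\mu_{k-1}=2\gamma_kz_k+2\lambda_ky_k,\qquad \lambda_k=\langle\mu_{k-1},z_k\rangle+\gamma_k|z_k|^2,\qquad \gamma_k\ge\gamma_{k+1}+\lambda_k|y_k|^2. \tag{7}$$
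*Moreover, $\mu_k\in\mathcal Q$ for $k\in\overline{\mathcal D}$, $\lambda_1>0=\lambda_m$, and*
$$\langle Z_k,\mu_k\rangle>|Z_k|^2\gamma_{k+1}\qquad(1\le k\le m). \tag{8}$$

*Proof.* Freeze $S$ and $\ell$ off the path, so that off-path voltages move with their attachment buses. Consider the polyhedron of such states $\chi'$ with $u_0'=u_0$, $u'\ge u$, $s'_k\le s_k$ on $\overline{\mathcal D}$, and $s'_k=s_k$ elsewhere. By optimality, the convex functions
$$h_0=\sum_{k\in\overline{\mathcal D}}(p_k'-p_k),\qquad h_k=|S_k'|^2/u_k'-\ell_k'\quad(1\le k\le m)$$
cannot all be negative at one point of this polyhedron.

By the convex theorem of the alternative [14, Thm. 21.1], some combination $\sum_{k=0}^m\lambda_kh_k$, with $\lambda\ge0$ and $\lambda\ne0$, is nonnegative there. The optimizer thus minimizes this combination, and $\lambda_k=0$ on loose branches.

The constraints of the polyhedron are linear, so they admit multipliers. Let $\gamma_k$ belong to the voltage equation of branch $k$, and let $\mu_k$ be the total coefficient of $s_k'$. Then $\mu_k\in\lambda_0+\mathcal Q$ on $\overline{\mathcal D}$. Stationarity in $S_k$, $\ell_k$, and $u_k$ gives (7), whose last part implies $\gamma\ge0$.

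If $\lambda_1=0$, then (7) gives $\mu_0=0$ and $\gamma=0$. Hence $\lambda_0=0$ and, inductively, every $\lambda_k$ vanishes. This is impossible, so $\lambda_1>0$.

Finally, put $\Psi_k=\langle Z_k,\mu_k\rangle-|Z_k|^2\gamma_{k+1}$. Substituting (7) gives $\Psi_k-\Psi_{k-1}\ge\lambda_k|1+\bar Z_ky_k|^2$. We have $\Psi_0=0$, and for $k=1$ the right side is $\lambda_1u_0/u_1>0$. ∎

### 4.3 Exactness below the Threshold

Put $\varepsilon=\sqrt{\Delta/2}$. Multiplying $z$, $y$, and $\mu$ by $e^{-\mathbf j\phi}$ preserves (7) and (8). In these rotated coordinates, $z_k=|z_k|e^{\mathbf j\sigma_k}$ with $|\sigma_k|\le\varepsilon^2$, and $\mathcal Q$ becomes the sector of angles $[-\phi,\pi/2-\phi]$. All $O(\cdot)$ and $o(\cdot)$ terms refer to $\varepsilon\to0$ and depend only on $\phi$, the band, and $\eta$.

*Proof of Theorem 4.1(i).* Suppose a relaxed optimizer in the band is inexact. Apply Lemma 4.2 to a loose branch $m$ with no loose ancestor, and write $\mu_k=a_k+\mathbf jb_k$. Let $k_0\le m-1$ be the last index in $\overline{\mathcal D}$. By hypothesis,
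$$\varepsilon^2\sum_{k_0<k<m}w_k\le(\theta_*-\eta)/2.$$
We show that over this weight the multiplier cannot turn far enough to give $\lambda_m=0$.

*Step 1: a comparison equation.* Define
$$G(K)=\max_{u\in[\underline u,\overline u]}\frac{1+K^4u^4}{Ku^2},\qquad K>0.$$
The maximum is attained at $\underline u$ if $K^2\underline u\,\overline u\le1$, and at $\overline u$ otherwise. For fixed $u$, the reciprocal of the fraction has antiderivative $\frac12\arctan(K^2u^2)$. Hence
$$\int_0^\infty\frac{dK}{G(K)}=\arctan(\underline u/\overline u)=\frac{\theta_*}2.$$
For sufficiently small $\eta'>0$ and $K(0)>0$, the equation $\dot K=(1+\eta')G(K)$ thus has a bounded solution on $[0,(\theta_*-\eta)/2]$. Fix this solution, which does not depend on $\varepsilon$, and put $C=8\max_tG(K(t))/\underline u$.

For $k_0\le k<m$, let $K_k=K(\varepsilon^2\sum_{k_0<l\le k}w_l)$. Since $G$ is locally Lipschitz,
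$$K_k-K_{k-1}=(1+\eta'+O(\varepsilon^2))\,\varepsilon^2w_k\,G(K_{k-1}). \tag{9}$$

*Step 2: an invariant.* Define averaged voltages $\hat u_k\in[\underline u/8,\overline u]$ by
$$\hat u_{k_0}=u_{k_0}/8,\qquad d_k\hat u_k=d_{k-1}\hat u_{k-1}+|z_k|(u_{k-1}+u_k)/2.$$
With $e_k=|u_k-\hat u_k|$, set
$$T_k=(K_k-C\varepsilon^2e_k)u_k,\qquad N_k=2(1-\sqrt\varepsilon)K_kd_k\hat u_k,\qquad \Phi_k=T_ka_k-\varepsilon|b_k|-N_k\gamma_{k+1}.$$
We claim that $\Phi_k\ge0$ for $k_0\le k<m$.

At $k_0$, the sector condition gives $a_{k_0}\ge0$ and $|b_{k_0}|=O(a_{k_0})$. Then $\gamma_{k_0+1}d_{k_0}\le2a_{k_0}$, by (8) if $k_0\ge1$ and trivially if $k_0=0$. Hence $\Phi_{k_0}\ge(K_{k_0}u_{k_0}/2-O(\varepsilon))a_{k_0}\ge0$.

*Step 3: one branch.* Assume $\Phi_{k-1}\ge0$, with $k<m$. We drop indices. Unprimed bus quantities refer to $k-1$, primed ones refer to $k$, and $z,y,w,\sigma,\gamma,\lambda$ refer to branch $k$. Put $\zeta=|z|$, $\hat z=z/\zeta$, and $\nu=\zeta|y|$. The branch is not loose, so
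$$u/u'=|1+\bar zy|^2=1+2\langle\hat z,\zeta y\rangle+\nu^2,\qquad |u-u'|\le2\overline u\,\nu. \tag{10}$$

From $\varepsilon|b|\le Ta$ we get $\langle\mu,\hat z\rangle=ca$ for some $c$ with $|c-\cos\sigma|\le\varepsilon T$. By (7), $a=(\lambda/\zeta-\gamma\zeta)/c$.

Choose the sign in $g=T'\mp\mathbf j\varepsilon$ so that $\langle g,\mu'\rangle=T'a'-\varepsilon|b'|$. Since $\langle g,\mu\rangle\ge T'a-\varepsilon|b|$, the relations (7) yield
$$\Phi'-\Phi\ge\gamma\zeta A+(\lambda/\zeta)B,$$
where
$$A=2\langle g,\hat z\rangle-\frac{T'-T}c-\frac{N'-N}\zeta,\qquad B=\frac{T'-T}c+2\langle g,\zeta y\rangle+\frac{N'}\zeta\nu^2.$$

The first two terms of $A$ sum to $K(u+u')+O(\varepsilon)$. By (9) and $wd\le\zeta$, we have $(N'-N)/\zeta=(1-\sqrt\varepsilon)K(u+u')+O(\varepsilon^2)$. Thus $A\ge0$ for small $\varepsilon$.

By (10),
$$B=\frac uc\Big(\frac{T'}{u'}-\frac Tu\Big)+2\Big\langle g-\frac{T'}c\hat z,\ \zeta y\Big\rangle+\Big(\frac{N'}\zeta-\frac{T'}c\Big)\nu^2.$$
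We estimate the three coefficients. The definition of $\hat u$ gives $e'\le(1-w)e+|u-u'|$, so
$$T'/u'-T/u\ge K'-K+C\varepsilon^2we-O(\varepsilon^2\nu).$$
The real part of $g-T'\hat z/c$ is $T'(c-\cos\sigma)/c$, and its imaginary part is $\mp\varepsilon+O(\varepsilon^2)$. Therefore
$$|g-T'\hat z/c|\le\varepsilon\sqrt{1+K^4u^4}+O(\varepsilon^2+\varepsilon\nu).$$
Finally, $2d/\zeta=1/w-1$. With $\tilde u=(1-w)\hat u+wu$, this gives
$$N'/\zeta-T'/c=(K\tilde u+O(\sqrt\varepsilon))/w.$$

Insert these estimates and (9), absorb the $O(\varepsilon\nu^2)$ term into the last coefficient, and minimize over $\nu$. The result is
$$B\ge\varepsilon^2w\Big[(1+\eta')uG(K)+Cue-\frac{1+K^4u^4}{K\tilde u}-O(\sqrt\varepsilon)\Big].$$
Since $|u-\tilde u|\le e$ and $\tilde u\ge\underline u/8$, the fraction is at most $u^2G(K)/\tilde u\le uG(K)+Cue$. Hence $B\ge0$ for small $\varepsilon$, and the claim follows.

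*Step 4: the contradiction.* We have $m\ge2$ because $\lambda_1>0$, so $\mu_{m-1}\neq0$ by (8). Then $\Phi_{m-1}\ge0$ gives $a_{m-1}>0$ and $\langle\mu_{m-1},z_m\rangle=(1+O(\varepsilon))a_{m-1}|z_m|>0$. By (7), $\lambda_m>0$, contrary to Lemma 4.2. ∎

### 4.4 Inexactness above the Threshold

The counterexample comes from multipliers that nearly attain the preceding estimates. The next two lemmas are proved in the appendix.

**Lemma 4.3 (Extremal multipliers).** *In the setting of Theorem 4.1(ii), the run can be given angles in $\mathcal A$ with the following property. For all angles in $\mathcal A$ on the other branches, there are an index $m$ and numbers $y_k,u_k,\mu_k,\gamma_k,\lambda_k$ such that:*

1. *(7) holds with equality for $1\le k\le n$, and $\gamma_{n+1}=0$;*
2. *buses $m-1$, $m$, and $m+1$ lie in the run, $y_m=\lambda_m=0$, and $\lambda_k>0$ for $k\ne m$;*
3. *in the original coordinates, $\mu_k\in\operatorname{int}\mathcal Q$ at every bus outside the run;*
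4. *$u_{k-1}=|1+\bar z_ky_k|^2u_k$ and $d_k|y_k|<2\Delta^{1/3}$ for $1\le k\le n$, and $u_0,\dots,u_n\in(\underline u,\overline u)$.*

**Lemma 4.4 (Light loading).** *On a line feeder, an exact state with positive voltages lies in $\mathcal R_{\rm svs}$ if $d_k|y_k|\le1/6$ for all $k$.*

*Proof of Theorem 4.1(ii).* Assume $2\Delta_0^{1/3}\le1/6$. Lemma 4.3 defines an exact state $\chi^0$ with $S_k=u_ky_k$ and $\ell_k=u_k|y_k|^2$. For small $\tau\ge0$, obtain $\chi^\tau$ by applying (3) to branch $m$ with $\omega=\tau$. Its gap there is $2u_m\tau-|z_m|^2\tau^2$, which is positive for small $\tau>0$.

Let $\mathcal I_\tau$ be the instance with the slack voltage and fixed injections of $\chi^\tau$, lower voltage limits $\underline u$, infinite capacities, and cost $f=\sum_{k\in\overline{\mathcal D}}\langle\mu_k,s_k\rangle$. This cost is admissible by property 3.

*The relaxed optimizer.* By property 1, every state $\chi'$ with positive voltages satisfies
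$$\sum_{k=0}^n\langle\mu_k,s_k'\rangle+\gamma_1u_0'=\sum_{k=1}^n\lambda_k\Big[\ell'_k-\frac{|S'_k|^2}{u_k'}+\frac{|S'_k-u_k'y_k|^2}{u'_k}\Big].$$
On the relaxed feasible set, the left side is $f$ plus a constant. The right side is nonnegative and vanishes at $\chi^\tau$. So $\chi^\tau$ is optimal, and every optimizer has $S_k'=u_k'y_k$ and $\ell_k'=u_k'|y_k|^2$ for $k\ne m$.

Let $\delta$ be the difference of two optimizers. It vanishes upstream of branch $m$, since $u_0$ is given. The balance at the fixed bus $m-1$ and the voltage equation then give $\delta S_m=-\delta u_m/\bar z_m$. The balance at the fixed bus $m$ gives
$$|\delta S_m|=\frac{|y_{m+1}|}{|1+\bar z_{m+1}y_{m+1}|}\,|\delta u_m|\le\frac{|\delta u_m|}{5d_{m+1}}.$$
Since $d_{m+1}>|z_m|$, we get $\delta u_m=0$ and hence $\delta=0$. Thus $\chi^\tau$ is the unique relaxed optimizer, including for $\tau=0$.

*The OPF optimizers.* By Lemma 4.4, the DistFlow Jacobian is nonsingular at $\chi^0$. The implicit function theorem gives exact feasible states $\tilde\chi^\tau$ of $\mathcal I_\tau$ that tend to $\chi^0$ as $\tau\to0$.

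The relaxed feasible states of $\mathcal I_\tau$ with cost at most $f(\tilde\chi^\tau)$ converge uniformly to $\chi^0$. Otherwise, convexity would provide such states at a fixed positive distance from $\chi^\tau$ along a sequence $\tau\to0$. A limit point would be a second relaxed optimizer of $\mathcal I_0$.

For small $\tau>0$, the OPF minimum is therefore attained, and all its minimizers are close to $\chi^0$. Like $\chi^\tau$, they inherit the strict bounds of property 4. They lie in $\mathcal R_{\rm svs}$ by Lemma 4.4. Their cost exceeds $f(\chi^\tau)$, since the unique relaxed optimizer is inexact. ∎

At these OPF optimizers, no voltage or DER limit is active, all marginal costs are positive, and subtree voltage stability holds. The sign tests of [12, Thm. 5.3] thus cannot be removed, even for arbitrarily narrow bands and arbitrarily small $\Delta$.

## 5 The Number of Controllable DERs

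**Corollary 5.1 (Sharp counts).** *In the setting of Theorem 4.1, after decreasing $\Delta_0$ if necessary, the following holds.*

*(i) Fix the lengths of a line feeder and put $W=\sum_kw_k$. One placement of size at most $\Delta W/(\theta_*-\eta)$ is safe in the band for all angles in $\mathcal A$. For some angles in $\mathcal A$, every placement that is safe in the band has size at least $\lfloor\Delta W/(\theta_*+\eta)\rfloor$.*

*(ii) Every tree with $n$ branches and angles in $\mathcal A$ has a placement of size at most $\Delta n/(\theta_*-\eta)$ that is safe in the band. Some such tree needs at least $\lfloor\Delta n/(\theta_*+\eta)\rfloor$ controllable buses.*

*Proof.* (i) Walk down the feeder. Select a bus whenever leaving it fixed would raise the weight of the current run above $(\theta_*-\eta)/\Delta$. The selected buses end disjoint blocks of more than this weight, and Theorem 4.1(i) applies.

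For the lower bound, use Theorem 4.1(ii) with $\eta/2$, and take $\Delta_0\le\eta/2$. Since $w_k\le1$, the feeder contains $\lfloor\Delta W/(\theta_*+\eta)\rfloor$ disjoint runs of weight at least $(\theta_*+\eta/2)/\Delta$. Give each run its angles from the theorem. A placement that is safe in the band must meet all of them.

(ii) Put $h=\lfloor(\theta_*-\eta)/\Delta\rfloor+1$. Group the non-slack buses by depth modulo $h$ and select the smallest group. It has at most $n/h$ buses, and every run avoiding it has at most $h-1$ buses.

For the lower bound, take a line feeder with $|z_k|=M^k$, so that $w_k\ge(M-1)/(M+1)$. Apply (i) with $\eta/2$ and large $M$. ∎

**Corollary 5.2 (Equal lengths).** *Fix $0<\phi_-<\phi_+<\pi/2$ and a band with $\underline u<\overline u$. Consider line feeders with $n$ branches of equal length and angles in $[\phi_-,\phi_+]$. Each has a safe placement of size $O(\log n)$. For some of them, every placement that is safe in the band has size $\Omega(\log n)$.*

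*Proof.* The upper bound is Corollary 3.3 with $d_n/d_1=n$. For the lower bound, $w_k=1/(2k-1)$ gives $W=\frac12\ln n+O(1)$. Apply Corollary 5.1(i) to a sufficiently short subinterval of $[\phi_-,\phi_+]$. ∎

For equal lengths, Corollary 5.1(i) also gives the largest feeder that needs no DER. The empty placement is safe in the band for all angles in $\mathcal A$ up to $n=\exp((2\theta_*+o(1))/\Delta)$, and no further.

## 6 Conclusion

When upper voltage, current, and lower DER limits do not bind, Theorem 3.1 reduces exactness for all loadings to a property of linear circuits. Theorem 4.1 gives the asymptotically largest DER spacing within a voltage band. On line feeders with equal lengths, logarithmically many DERs replace all flow and regularity tests, and no certificate can improve this order in the worst case.

Several questions remain open. The constant $\Delta_0$ is not explicit, so Corollary 3.3 is our only spacing rule with explicit constants. The lower bound places no limit on the voltage phase accumulated along the feeder, and such a limit may permit wider spacing. We also have not determined the complexity of finding a smallest safe placement on a given tree.

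## Appendix A. Proofs

### A.1 Proof of Lemma 4.3

Use the rotated coordinates of Section 4.3. Put $\vartheta=\varepsilon^{2/3}$ and $t_*=2\cot\phi$. Fix
$$\underline u<u_-<u_+<u^\circ<\overline u\qquad\text{with}\qquad2\arctan(u_-/u_+)<\theta_*+\eta.$$
The construction moves upstream through the run. Step 5 shows that it stops before the run is exhausted.

*Step 1: the recursion.* Given $(\mu_k,\gamma_{k+1},u_k)$, choose an angle $\sigma$ for branch $k$ with $|\sigma|\le\varepsilon^2$, and choose $\xi\in\mathbb C$ with $|\xi|\le\vartheta$. Writing $w=w_k$ and $\zeta=|z_k|$, set
$$1+\bar z_ky_k=e^{w\xi},\qquad \varrho=e^{2w\operatorname{Re}\xi},\qquad u_{k-1}=\varrho u_k,\qquad \varrho\lambda_k=\langle\mu_k,z_k\rangle-\gamma_{k+1}\zeta^2.$$
Define $\gamma_k$ and $\mu_{k-1}$ by the third and first relations of (7), with equality. The second relation follows by substitution. Also $d_k|y_k|\le2\vartheta<2\Delta^{1/3}$.

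Define real numbers $a_k,b_k,t_k,E_k$ by
$$\mu_k-2\gamma_{k+1}d_k=a_k-\mathbf jb_k,\qquad t_k=a_k/b_k,\qquad E_k=u_kt_k.$$
Call bus $k$ *admissible* if $\varepsilon^2/2\le t_k\le t_*$ and
$$a_k,b_k>0,\qquad0\le\gamma_{k+1}d_k\le3\vartheta^2a_k. \tag{11}$$
At an admissible bus,
$$\varrho\lambda_k/\zeta=a_k\big(1-\sigma/t_k+O(\vartheta^2)\big). \tag{12}$$

*Step 2: the effect of one branch.* Let bus $k$ be admissible and suppose $\lambda_k\ge0$. With $h=e^{w\xi}-1$, the recursion gives
$$(a_k-\mathbf jb_k)-(a_{k-1}-\mathbf jb_{k-1})=\frac{\lambda_k}\zeta\Big[2e^{\mathbf j\sigma}h+\Big(1+\frac1w\Big)|h|^2\Big]+2\gamma_k(z_k-\zeta).$$
The last term is $O(a_kw\vartheta^2\varepsilon^2)$. The bracket has real part $\varrho-1+w|\xi|^2+O(w|\xi|\vartheta^2)$ and imaginary part $2w\operatorname{Im}\xi+O(w|\xi|^2+w|\xi|\varepsilon^2)$. Put
$$v=\sigma/t_k-\mathbf jt_k,\qquad R=|v||\xi|^2+\vartheta^2|\xi|+\vartheta^2\varepsilon^2.$$
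Then $v$ is bounded, and (12) yields
$$\frac{\varrho\,a_{k-1}}{a_k}=1+w\Big(\frac{2\sigma}{t_k}\operatorname{Re}\xi-|\xi|^2+O(R)\Big),\qquad\frac{b_{k-1}}{b_k}=1+w\big(2t_k\operatorname{Im}\xi+O(R)\big).$$
Consequently,
$$\ln(E_{k-1}/E_k)=w\big(2\langle v,\xi\rangle-|\xi|^2+O(R)\big). \tag{13}$$
Each of $a,b,t,E$ changes by a factor $1+O(w\vartheta)$.

Next, $\lambda_k\le4a_k\zeta$, $d_{k-1}\le(1-w)d_k$, and $wd_{k-1}\le\zeta/2$. Hence
$$\gamma_kd_{k-1}\le\big(3(1-w)+(2+o(1))w\big)\vartheta^2a_k\le3\vartheta^2a_{k-1}.$$
So (11) holds at bus $k-1$. Below we need only check the range of $t$ and the sign of $\lambda$.

*Step 3: reaching branch $m$.* At the last bus of the run and at all later buses, put $\mu_k=t_*-\mathbf j$, $\gamma_{k+1}=0$, and $u_k=u^\circ$. Put $y_k=0$ on the later branches. This $\mu_k$ lies inside the rotated quadrant, so those branches have $\lambda_k>0$.

Now move upstream with $\sigma=0$ and $\xi=\mathbf j\vartheta$. The voltage stays at $u^\circ$, and $\lambda_k>0$ by (12). By (13), each step lowers $\ln t$ by at least $w\vartheta^2/2$.

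Stop at the first bus $m$ at which the choice $\sigma=\varepsilon^2$ would give $\lambda_m\le0$. By (12) and the small step size, all buses visited are admissible and $t_m=(1+o(1))\varepsilon^2$. The weight used is $O(\vartheta^{-2}\ln(1/\varepsilon))=o(\varepsilon^{-2})$.

The choice $\sigma=0$ would give $\lambda_m>0$. So some $\sigma_m\in(0,\varepsilon^2]$ gives $\lambda_m=0$. Take this angle and $\xi=0$. Then $y_m=0$ and $E_{m-1}=(1+o(1))\varepsilon^2u^\circ$.

*Step 4: returning to the quadrant.* Put $E_*=\varepsilon\sqrt{u_-u_+}$. Let the *target* be $u_+$ while $E_k<E_*$, and $u_-$ afterwards. At bus $k$, take $\sigma=-\varepsilon^2$ if $u_k$ exceeds the target, and $\sigma=\varepsilon^2$ otherwise. Take
$$\xi=v\min\{1,\vartheta/|v|\}.$$
Stop when $t_k>t_*$.

Since $\operatorname{Re}\xi$ has the sign of $\sigma$, each step moves $\ln u$ in the direction of the target by at most $2\vartheta$. Thus $u$ stays in $[u_-e^{-2\vartheta},u^\circ]\subset(\underline u,\overline u)$.

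We have $|v|\ge|\xi|\ge\varepsilon$, so $R=o(|v||\xi|)$. By (13),
$$\ln(E_{k-1}/E_k)\ge(1-o(1))\,w|v||\xi|>0. \tag{14}$$
Hence $t_k\ge(1-o(1))\varepsilon^2u^\circ/u_k$, and admissibility persists until the construction stops.

If $\sigma>0$, then $u_k\le u_+$, so $\sigma/t_k\le u_+/u^\circ+o(1)$. Therefore (12) gives $\lambda_k>0$ for both signs of $\sigma$.

*Step 5: the weight used in Step 4.* The total increase of $\ln E$ is $O(\ln(1/\varepsilon))$. By (14), the steps with $|v|>\vartheta$ have total weight $O(\vartheta^{-2}\ln(1/\varepsilon))=o(\varepsilon^{-2})$. In every other step, $\xi=v$ and
$$\ln\frac{E_{k-1}}{E_k}=(1+o(1))\,w\Big(\frac{\varepsilon^4u_k^2}{E_k^2}+\frac{E_k^2}{u_k^2}\Big),\qquad\Big|\ln\frac{u_{k-1}}{u_k}\Big|=\frac{2w\varepsilon^2}{t_k}. \tag{15}$$

Call such a step *transient* if the voltage has not yet reached the current target. While $E\le2E_*$, we have $t=O(\varepsilon)$, so the transient steps in this range have total weight $O(1/\varepsilon)$. When $E_*\le E\le2E_*$, they raise $\ln E$ by $O(\varepsilon^2)$ per unit weight, and hence by $O(\varepsilon)$ in total. The second target is therefore reached before $E=2E_*$, and there are no further transient steps.

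In the remaining steps, $u_k$ is within a factor $e^{2\vartheta}$ of the target, and $E$ changes by a factor $1+o(1)$. By (15), their total weight is at most $1+o(1)$ times
$$\int_0^{E_*}\frac{E\,dE}{\varepsilon^4u_+^2+E^4/u_+^2}+\int_{E_*}^\infty\frac{E\,dE}{\varepsilon^4u_-^2+E^4/u_-^2}=\frac{\arctan(u_-/u_+)}{\varepsilon^2}=\frac{2\arctan(u_-/u_+)}\Delta.$$

These bounds apply to every initial part of the construction. For small $\Delta$, Steps 3 and 4 thus use less weight than $(\theta_*+\eta)/\Delta$, and they end within the run. Each uses at least one branch besides $m$, so $m\pm1$ lie in the run. None of the chosen angles depends on the angles outside the run.

*Step 6: completion.* Let Step 4 stop at bus $l$. Give the unused branches of the run the angle $\sigma=0$, and put $y_k=0$ for $k\le l$. The voltage and $\gamma$ are then constant upstream of $l$. By (11),
$$\mu_k=\mu_l-2\gamma_{l+1}(Z_l-Z_k)=a_l-\mathbf jb_l+O(\vartheta^2a_l),\qquad0\le k\le l.$$
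Since $0<b_l/a_l<\frac12\tan\phi$, these numbers lie inside the rotated quadrant. By (7), $\lambda_k>0$ for $1\le k\le l$. All four properties follow. ∎

### A.2 Proof of Lemma 4.4

Scale every $y_k$ by a common factor in $[0,1]$, and define the voltages by $u_k=u_{k-1}/|1+\bar z_ky_k|^2$. This joins the state to the no-load state and preserves the hypothesis. It therefore suffices to show that the hypothesis makes every subtree Jacobian nonsingular.

Consider the subtree from bus $i$ to bus $j>i$. A kernel vector has $\dot u_i=0$ and $\dot S_j=0$, and for $i<k\le j$ it satisfies
$$\dot\ell_k=2\langle y_k,\dot S_k\rangle-|y_k|^2\dot u_k,\qquad\dot u_{k-1}=\dot u_k+2\langle z_k,\dot S_k\rangle+|z_k|^2\dot\ell_k,\qquad\dot S_{k-1}=\dot S_k+z_k\dot\ell_k.$$
For $k=i+1$, the last equation merely defines $\dot S_i$. The vector is determined by $\dot u_j$, so if it is nonzero we may assume $\dot u_j>0$.

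Suppose $\dot u_k>0$ and $4d_k|\dot S_k|\le\dot u_k$, as holds for $k=j$. Then $|\dot\ell_k|\le\dot u_k/(9d_k^2)$. With $\alpha=|z_k|/d_k\in(0,1]$,
$$\dot u_{k-1}\ge\Big(1-\frac\alpha2-\frac{\alpha^2}9\Big)\dot u_k>0,\qquad4d_{k-1}|\dot S_{k-1}|\le(1-\alpha)\Big(1+\frac{4\alpha}9\Big)\dot u_k\le\dot u_{k-1}.$$
Induction gives $\dot u_i>0$, a contradiction. ∎

## References

[1] M. E. Baran and F. F. Wu. Optimal capacitor placement on radial distribution systems. *IEEE Trans. Power Delivery* 4(1), 1989.

[2] R. A. Jabr. Radial distribution load flow using conic programming. *IEEE Trans. Power Systems* 21(3), 2006.

[3] M. Farivar and S. H. Low. Branch flow model: Relaxations and convexification, Parts I and II. *IEEE Trans. Power Systems* 28(3), 2013.

[4] B. Kocuk, S. S. Dey, and X. A. Sun. Inexactness of SDP relaxation and valid inequalities for optimal power flow. *IEEE Trans. Power Systems* 31(1), 2016.

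[5] S. H. Low. Convex relaxation of optimal power flow, Part II: Exactness. *IEEE Trans. Control of Network Systems* 1(2), 2014.

[6] B. Zhang and D. Tse. Geometry of injection regions of power networks. *IEEE Trans. Power Systems* 28(2), 2013.

[7] S. Bose, D. F. Gayme, K. M. Chandy, and S. H. Low. Quadratically constrained quadratic programs on acyclic graphs with application to power flow. arXiv:1203.5599.

[8] S. Sojoudi and J. Lavaei. Physics of power networks makes hard optimization problems easy to solve. *IEEE PES General Meeting*, 2012.

[9] L. Gan, N. Li, U. Topcu, and S. H. Low. Exact convex relaxation of optimal power flow in radial networks. *IEEE Trans. Automatic Control* 60(1), 2015.

[10] J. Lavaei, D. Tse, and B. Zhang. Geometry of power flows and optimization in distribution networks. *IEEE Trans. Power Systems* 29(2), 2014.

[11] K. Dvijotham, E. Mallada, and J. W. Simpson-Porco. High-voltage solution in radial power networks: Existence, properties and equivalent algorithms. *IEEE Control Systems Letters* 1(2), 2017.

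[12] X. Dai. DistFlow and its conic relaxation: Regularity, monotonicity, and hybrid exactness via graph decomposition. arXiv:2610.41220, 2026.

[13] L. Gan, N. Li, U. Topcu, and S. H. Low. On the exactness of convex relaxation for optimal power flow in tree networks. *IEEE Conference on Decision and Control*, 2012.

[14] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
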